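# What Is Feedback Worth in Message-Driven Recruitment?

Claude

*Autonomous unpublished manuscript*

## Abstract

In message-driven recruitment, a planner watches a social network and chooses one broadcast per round to encourage referrals. We ask how much time is lost if the planner must instead fix a calendar of messages before the campaign starts. We determine the worst-case loss, up to subpolynomial factors, for a target of $k$ expected recruits among $n$ people, allowing the calendar to miss the target by a small fraction. On general networks the slowdown is $n^{1\pm o(1)}$ for every $k\le n/10$. On referral trees it is $\min\{n^{1/3},\sqrt{n/k}\}\cdot n^{o(1)}$, given polynomially many message types. In particular, feedback saves only a subpolynomial factor when the target is a constant fraction of a tree. The main tool is a square law: on a tree, any adaptive policy can be replaced by a random calendar, only $n^{o(1)}$ times longer, under which each non-negligible recruitment probability is at worst squared, up to a constant.

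## 1. Introduction

Digital health programs can grow by prompting their users to refer friends, relatives and coworkers. Anonymous (n.d.) model this as *message-driven recruitment* (MDR). In each round one message goes to all active users and temporarily strengthens the ties whose context it matches. That work proves that optimal planning is hard, even on trees, and analyzes a greedy policy.

Both the greedy policy and the optimum it is compared with react to who has joined. Reacting has a cost, since enrollment must be reported promptly and content must be changed at short notice. A calendar prepared in advance avoids this cost. We study how much longer such a calendar must run.

**Example: a referral lottery.** A seed has $K$ contacts, each of whom joins with probability $1/K$ when prompted. Each contact can recruit a large community, but every community needs a different message. An adaptive planner sees who joined and sends the right message next. A calendar needs about $\sqrt K$ rounds, in which it recruits about $\sqrt K$ contacts and guesses about $\sqrt K$ messages. One might expect a deep tree to compound this loss. We show that it cannot, beyond a subpolynomial factor.

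**Our approach.** We simulate the adaptive policy and build a calendar from the simulation. Replaying the simulated messages is not enough. On a long referral chain, some simulated referrals succeed unusually early. The simulation moves on, and the real chain stalls. We therefore broadcast what the policy was *forecast* to send, at several time scales, and replay parts of the calendar in a fixed recursive pattern so that stalled chains can catch up.

**Our contributions.**

- **Lower bounds:** Calendars can be slower by a factor $\Omega(\min\{n^{1/3},\sqrt{n/k}\})$ on trees of depth two. The factor rises to $\Omega(\sqrt n)$ if just one person has several possible referrers, and to $\Omega(n/\log^2 n)$ in general.
- **A square law on trees:** A random calendar that is $n^{o(1)}$ times longer than an adaptive policy recruits each person with at least one eighth of the square of their original probability, provided that probability is at least $n^{-3}$.
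- **Matching upper bounds:** The tree lower bound is tight up to $n^{o(1)}$. On every network the slowdown is $O(n\log n)$.

## 2. Related work

**Adaptivity in influence maximization and covering.** For seed selection in the independent cascade model, the adaptivity gap is constant under myopic feedback (Peng & Chen, 2019) and, on arborescences, under full feedback (Chen & Peng, 2019). See de Azevedo & Hennebelle (2026) for recent work. For stochastic set cover with repeatable items, the gap is logarithmic (Goemans & Vondrák, 2006). In these problems the order of a non-adaptive solution does not affect what it covers. In MDR, a message helps a tie only if it arrives after the referrer has joined. Anonymous (n.d.) exploit this to encode shortest common supersequence on trees. They do not compare adaptive policies with optimal calendars.

**Oblivious scheduling.** The closest result we know is by Lin & Rajaraman (2007). They assign unreliable machines to jobs with tree precedence constraints and obtain oblivious schedules within a polylogarithmic factor of the adaptive optimum. Crutchfield et al. (2008) improve the approximation ratios using adaptive schedules. In that model each machine serves one job at a time, which permits a linear program based on load and chain length. All jobs must also be completed. In MDR one broadcast advances many chains, and a partial target lets the planner pursue whichever branches are lucky. Their analysis does not cover these features. We do use their observation that a success probability is bounded by the expected sum of the attempt probabilities.

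**Techniques.** Sampling a run of an adaptive policy is a standard route to non-adaptive solutions (Gupta et al., 2017). Our replay pattern is inspired by rewinding in interactive coding (Schulman, 1996) and by the oblivious recursive rewinding of Kilian & Petrank (2001). Lemma B.1 combines the argument behind Doob's $L\log L$ inequality with a John–Nirenberg stopping argument. The layered lower bound is in the spirit of the probing examples of Bradac et al. (2019).

## 3. Model

**Notation.** We follow Anonymous (n.d.). The network is a directed graph $\mathcal G=(\mathbf V,\mathbf E)$ with $n\ge16$ nodes and a nonempty set of initially active seeds. There are $m=|\mathbf L|+1\ge 2$ actions: the messages in $\mathbf L$ and the empty message. We write $\Lambda$ for a factor of the form
$$\Lambda=2^{O(\sqrt{\log n})}\log m,$$
whose absolute constant may change between statements. If $m$ is polynomial in $n$, then $\Lambda=n^{o(1)}$.

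**Recruitment dynamics.** When action $\ell$ is taken, each edge $e$ is *open* for that round with probability $p_e(\ell)$, independently. An inactive node is recruited if it has an open edge from a node that was active at the start of the round. It then stays active.

Our upper bounds allow arbitrary $p_e(\ell)\in[0,1]$, so they cover both additive and multiplicative boosting.

A *referral forest* is an acyclic network in which seeds have no incoming edge and every other node has at most one.

**Policies and calendars.** A *policy* may be randomized and may use all past active sets. A *calendar* is a fixed sequence of actions. A *random calendar* is drawn before the campaign begins. By averaging, some fixed calendar recruits at least as many nodes in expectation as a given random one.

**Objective.** Let $O_T(\pi)$ be the expected number of new recruits of policy $\pi$ in $T$ rounds. For a target $k$, define
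$$T^\star(k)=\min\{T:\ O_T(\pi)\ge k\text{ for some policy }\pi\}.$$
Define $T^{\rm cal}(k)$ in the same way using calendars only. We compare $T^\star(k)$, for an integer $k\geq1$, with $T^{\rm cal}((1-\eta)k)$. The upper bounds hold for every $\eta\in[1/n,1/2]$, and the lower bounds hold even for $\eta=1/2$.

## 4. Lower bounds

All instances in this section have at most $n$ messages and one label per edge. The statements concern sufficiently large $n$, and the proofs are in Appendix A.

**Theorem 4.1 (Trees).** *For every integer $1\le k\le n/10$, there is a referral forest of depth two with one seed such that $T^\star(k)\le2$ and*
$$T^{\rm cal}(k/2)=\Omega\big(\min\{n^{1/3},\sqrt{n/k}\}\big).$$

**Theorem 4.2 (General networks).** *For every integer $1\le k\le n/10$, there is an acyclic network with*
$$T^{\rm cal}(k/2)=\Omega(n/\log^2n)\cdot T^\star(k).$$
*The factor $\Omega(\sqrt n)$ is attained by a network in which only one node has more than one incoming edge.*

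The next result explains why we measure the value of feedback in time. At a fixed deadline, a calendar can lose almost everything even on a tree.

**Proposition 4.3.** *There is a referral forest and a horizon at which a policy recruits at least $n/3$ nodes in expectation and every calendar recruits $O(\log n)$. There is also a referral forest with $T^{\rm cal}(k/2)=\Omega(\log n)\cdot T^\star(k)$ for $k=\lfloor n/3\rfloor$.*

## 5. Calendars that match the lower bounds

**Theorem 5.1 (Trees).** *On every referral forest,*
$$T^{\rm cal}((1-\eta)k)\ \le\ \Lambda\cdot\min\Big\{n^{1/3},\sqrt{\tfrac{n}{\eta k}}\Big\}\cdot T^\star(k).$$

**Theorem 5.2 (General networks).** *On every network,*
$$T^{\rm cal}((1-\eta)k)\ \le\ O(\eta^{-1}n\log n)\cdot T^\star(k).$$

Theorem 5.1 comes from guarantees for individual nodes. Fix a policy $\pi$ with horizon $T$ on a referral forest, and let $\theta_v$ be the probability that $v$ is active at the end. For an ancestor $u$ of $v$, say that a calendar *carries $u$ to $v$* if the edges of the path from $u$ to $v$ are open in strictly increasing rounds. In that case $v$ is recruited whenever $u$ is active at the start. We count $v$ as its own ancestor.

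**Theorem 5.3 (Square law).** *On a referral forest with at most $n$ nodes, there is a random calendar of length at most $\Lambda T$ with the following property. For every $v$ with $\theta_v\ge n^{-3}$ and every ancestor $u$ of $v$, it carries $u$ to $v$ with probability at least*
$$\frac{\theta_v^2}{8\,\theta_u}.$$

Taking $u$ to be a seed gives recruitment probability $\theta_v^2/8$. A longer calendar restores the original probabilities.

**Theorem 5.4.** *On a referral forest:*

*(a) For every $\theta\in[n^{-3},1]$, there is a random calendar of length at most $\Lambda\theta^{-1/2}T$ under which every $v$ with $\theta_v\ge\theta$ is active with probability at least $(1-n^{-3})\theta_v$.*

*(b) There is a calendar of length at most $\Lambda n^{1/3}T$ with at least $(1-n^{-3})O_T(\pi)$ expected recruits.*

**Interpreting the guarantee.** In part (a), no individual's probability drops by more than $\theta$. The same random calendar therefore serves every choice of node weights, including equity weights, losing at most a $\theta$ fraction of the total weight of the network.

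**Proof sketch (see Appendix B).** We divide a simulated run into nested time windows. Each window receives a block of messages that dominates every forecast made inside it. A martingale inequality keeps these blocks short. Each edge of a referral chain is assigned to a window on the scale of its predicted waiting time. The assigned blocks appear in the right order, except after referrals that succeed much earlier than predicted. With high probability only $O(\sqrt{\log n})$ such exceptions cover any one moment, and a calendar with $2^{O(\sqrt{\log n})}$ overhead accommodates all such patterns. Referrals that were unlikely to succeed at all are handled by Cauchy–Schwarz, which produces the square.

## 6. Conclusion and Discussions

We determined the polynomial order of the time saved by feedback in MDR, on referral forests and on general networks. On forests, the two-level lottery is essentially the worst case, and its advantage shrinks once the target exceeds $n^{1/3}$. When referral routes can merge, the advantage persists even for targets linear in $n$.

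Our results compare optimal values and do not give an efficient way to find a good calendar from scratch. The lower bounds use many messages and large boost ratios. The subpolynomial factor also remains open. For linear targets on forests, we place the worst-case slowdown between $\Omega(\log n)$ and $2^{O(\sqrt{\log n})}\log m$.

## References

Anonymous. Optimizing message-driven recruitment on networks. Manuscript submitted to ICML, n.d.

Bradac, D., Singla, S., and Zuzic, G. (Near) optimal adaptivity gaps for stochastic multi-value probing. arXiv:1902.01461, 2019.

Chen, W. and Peng, B. On adaptivity gaps of influence maximization under the independent cascade model with full-adoption feedback. In *ISAAC*, 2019.

Crutchfield, C., Dzunic, Z., Fineman, J. T., Karger, D. R., and Scott, J. Improved approximations for multiprocessor scheduling under uncertainty. In *SPAA*, 2008.

de Azevedo, G. and Hennebelle, U. Adaptivity gaps for influence maximization: Percolation and depletion. arXiv:2611.39973, 2026.

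Goemans, M. and Vondrák, J. Stochastic covering and adaptivity. In *LATIN*, 2006.

Gupta, A., Nagarajan, V., and Singla, S. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*, 2017.

Kilian, J. and Petrank, E. Concurrent and resettable zero-knowledge in poly-logarithmic rounds. In *STOC*, 2001.

Lin, G. and Rajaraman, R. Approximation algorithms for multiprocessor scheduling under uncertainty. In *SPAA*, 2007.

Peng, B. and Chen, W. Adaptive influence maximization with myopic feedback. In *NeurIPS*, 2019.

Schulman, L. J. Coding for interactive communication. *IEEE Transactions on Information Theory*, 42(6), 1996.

## A. Deferred proofs of the lower bounds

In each construction, an edge has the stated probability when its label is broadcast and probability zero otherwise. Edges with the same label have the same stated probability, so this is additive boosting from a zero baseline. For multiplicative boosting, take each baseline to be $\zeta$ times the stated probability and boost by $1/\zeta$. The adaptive guarantees still hold, and the calendar bounds change by an amount that vanishes as $\zeta\to0$.

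We add isolated nodes to reach exactly $n$ nodes. We use the inequality $1-(1-q)^K\ge Kq/2$ for $Kq\le1$.

### A.1. Proof of Theorem 4.1

Set
$$M=\max\{2k,\lceil n^{1/3}\rceil\},\qquad K=\Big\lfloor\frac{n-1}{M+1}\Big\rfloor,\qquad q=\frac{2k}{MK}.$$
The seed has children $y_1,\dots,y_K$, joined by edges with label $0$ and probability $q$. Each $y_i$ has $M$ leaf children, joined by edges with label $i$ and probability $1$.

A policy can send $0$ and then the label of a recruited $y_i$, if there is one. This gives at least $MKq/2=k$ expected recruits.

A calendar of length $\tau$ recruits each $y_i$ with probability at most $\tau q$, and it uses at most $\tau$ labels. Its expected number of recruits is therefore at most
$$K\tau q+\tau M\cdot\tau q=2k\Big(\frac\tau M+\frac{\tau^2}K\Big).$$
Reaching $k/2$ requires $\tau\ge\min\{M/8,\sqrt{K/8}\}$. Since $M\ge n^{1/3}$ and $K=\Omega(\min\{n/k,n^{2/3}\})$, the claim follows. ∎

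### A.2. Proof of Theorem 4.2

For $d\in\{1,\lceil\log_2n\rceil\}$, set $K=\lfloor n/(3d)\rfloor$, $M=\lfloor n/2\rfloor$ and $q=4k/(MK)$. Note that $Kq\le1$. The network has a seed, layers $Y_1,\dots,Y_d$ of $K$ nodes each, a hub $z$, and $M$ leaves.

- The seed has an edge to each node of $Y_1$, with label $0$ and probability $q$.
- For $j<d$, each $y\in Y_j$ has an edge to every node of $Y_{j+1}$, with label $y$ and probability $1/K$.
- Each $y\in Y_d$ has an edge to $z$, with label $y$ and probability $1$.
- The hub has an edge to each leaf, with label $*$ and probability $1$.

**Adaptive policy.** Send $0$, which reaches $Y_1$ with probability at least $Kq/2$. Then keep sending the label of an active node in the deepest layer reached. Each round advances one layer with probability at least $1/2$. By Markov's inequality, $Y_d$ is then reached within $4d$ rounds with probability at least $1/2$. Two more rounds recruit all leaves. The expected number of recruits is at least $MKq/4=k$, so $T^\star(k)\le4d+3$.

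**Calendars.** Fix a calendar of length $\tau\le K/2$, and let $x_j$ be the largest recruitment probability in $Y_j$. Whether a node is recruited is independent of the openings of its outgoing edges. A union bound over rounds gives
$$x_1\le\tau q,\qquad x_{j+1}\le \frac{\tau}{K}x_j\le \frac{x_j}2,\qquad \Pr[z\text{ is recruited}]\le\tau x_d.$$
The expected number of recruits is thus at most
$$2K\tau q+(M+1)\tau^2q\,2^{1-d}\ \le\ 8k\Big(\frac\tau M+\frac{2^{1-d}\tau^2}{K}\Big).$$

For $d=\lceil\log_2n\rceil$ this is $O(k/\log n)$. Hence $T^{\rm cal}(k/2)>K/2=\Omega(n/\log n)$, while $T^\star(k)=O(\log n)$.

For $d=1$ it is $O(k\tau^2/n)$. Hence $T^{\rm cal}(k/2)=\Omega(\sqrt n)$, while $T^\star(k)\le7$. In this case only $z$ has several incoming edges. ∎

### A.3. Proof of Proposition 4.3

Take a path of $d\le n/4$ edges from the seed, with distinct labels and probability $1/2$. Attach $n-d-1$ leaves to its end, using one further label and probability $1$. By Markov's inequality, a policy finishes the path within $4d$ rounds with probability at least $1/2$. It therefore recruits at least $n/3$ nodes in expectation within $4d+1$ rounds.

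In a calendar of length $\tau$, at least $d/2$ path labels occur at most $2\tau/d$ times. Each corresponding edge is never open with probability at least $4^{-\tau/d}$, independently. The expected number of recruits is at most
$$d+n\exp\big(-\tfrac d2\,4^{-\tau/d}\big).$$
For $d=\lceil2048\ln n\rceil$ and $\tau=4d+1$, this is at most $d+1$. For $d=\lceil\sqrt n\rceil$ and $\tau\le\frac d4\log_2d$, it is $o(n)$. These choices prove the two claims. ∎

## B. Calendar proofs

### B.1. Proof of Theorem 5.3

We begin with a helper lemma. All norms are $\ell_1$ norms, and maxima of vectors are coordinatewise.

**Lemma B.1.** *Let $(M_t)$ be a finite martingale in $\mathbb R_{\ge0}^m$ with $\|M_t\|\le b$, and let $\mu=b(1+\ln m)$. For every integer $j\ge0$,*
$$\Pr\big[\|\max_tM_t\|>2j\mu\big]\le2^{-j}.$$

*Proof.* Condition on the history at a stopping time $t$. By Doob's maximal inequality, $\max_{t'\ge t}M_{t'}(\ell)\ge x$ has probability at most $M_t(\ell)/x$. Integrating over $x\in[b/m,b]$ shows that this maximum has expectation at most $b/m+M_t(\ell)\ln m$. Summing over $\ell$, the conditional expectation of $\|\max_{t'\ge t}M_{t'}\|$ is at most $\mu$.

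Let $t_j$ be the first time the running maximum has norm above $2j\mu$. Before $t_j$ its norm is at most $2j\mu$. So $t_{j+1}<\infty$ requires $\|\max_{t'\ge t_j}M_{t'}\|>2\mu$. By Markov's inequality, this has probability at most $1/2$ given the history at $t_j$. Induction on $j$ completes the proof. ∎

**Step 1: slots and windows.** Simulate one run of $\pi$, and let $s=\lceil T/n\rceil$. Cut the run into *slots*. A slot ends when a round recruits someone, when the slot has $s$ rounds, or when round $T$ ends. There are at most $H_0=\min\{T,2n\}$ slots, and $sH_0\le4T$. All later slots are empty. Let $\mathcal F_t$ be the history through slot $t$. We call the index $t\ge0$ a *moment*.

Set $B=2^{\lceil\sqrt{\log_2n}\rceil}$, and let $H=B^h$ be the least power of $B$ exceeding $H_0$. Put
$$r=\lceil\log_B(8n^4)\rceil,\qquad \varepsilon=\frac1{(hB+2)B},\qquad Q=4\lceil\log_2(16n^4B)\rceil(1+\ln m).$$
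Then $h,r=O(\sqrt{\log n})$, $H\le2nB$ and $sH\le4BT$.

For $0\le i\le h$, a *window of level $i$* is a set
$$I=\{aB^i,\dots,(a+1)B^i-1\}\subseteq\{0,\dots,H-1\}$$
with $a$ an integer. The windows form a $B$-ary tree with at most $2H$ members.

**Step 2: forecasts and blocks.** For the window $I$ above, let $N_I\in\mathbb R^m$ count the actions taken in slots $aB^i+1,\dots,(a+2)B^i$. Define
$$f_I=\max_{t\in I}\ \mathbb E[N_I\mid\mathcal F_t].$$
Since $\|N_I\|\le2sB^i$, Lemma B.1 and a union bound show that, with probability at least $1-n^{-3}/4$,
$$\|f_I\|\le QsB^i\quad\text{for every level }i\text{ and every window }I\text{ of that level.}\tag{1}$$

Let $e=(x,y)$ be an edge and let $t\in I$. Node $y$ can be recruited only in a round where $e$ is open. The slot containing a round is determined before that round is played, and $N_I$ counts all of slots $t+1,\dots,t+B^i$. Therefore
$$\Pr[y\text{ is recruited in slots }t+1,\dots,t+B^i\mid\mathcal F_t]\ \le\ \big\langle \mathbb E[N_I\mid\mathcal F_t],p_e\big\rangle\ \le\ \langle f_I,p_e\rangle.\tag{2}$$

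Let $D=\lceil Qs\ln(2n)/\varepsilon\rceil$. The *block* $R_I$ consists of $DB^i$ actions drawn independently from $f_I/\|f_I\|$, or of empty messages if $f_I=0$. Every occurrence of a block uses fresh draws. If (1) holds and $\langle f_I,p_e\rangle\ge\delta$, then, given the simulation,
$$\Pr[e\text{ is open during a given occurrence of }R_I]\ \ge\ 1-(2n)^{-\delta/\varepsilon}\ \ge\ \Big(1-\frac1{2n}\Big)\min\{1,\delta/\varepsilon\}.\tag{3}$$
The last step uses concavity.

**Step 3: the calendar.** For a window $I$ and an integer $c\ge0$, define a sequence of blocks $W(I,c)$. At level $0$, let $W(I,c)=R_I$. If $I$ has children $J_1,\dots,J_B$ in order, let
$$P(I,c)=W(J_1,c)\,R_I\,W(J_2,c)\,R_I\cdots W(J_B,c)\,R_I,$$
$$W(I,c)=P(I,c)\,P(I,c-1)\cdots P(I,0).$$
The calendar is $W(I_{\rm root},r)$, where $I_{\rm root}=\{0,\dots,H-1\}$. It does not depend on $u$ or $v$.

Write the length of $W(I,c)$ at level $i$ as $DB^ig(i,c)$. Then
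$$g(0,c)=1,\qquad g(i,c)=\sum_{c'=0}^c\big(g(i-1,c')+B\big).$$
Induction gives $g(i,c)+B\le2B\cdot3^i2^c$. The calendar therefore has length at most
$$2B\cdot3^h2^r\cdot DH=O\big(B^2\,3^h\,2^r\,Q\,\varepsilon^{-1}\log n\big)\,T\le\Lambda T.$$

**Step 4: assigning edges to windows.** Fix $u$ and $v$ as in the theorem, with path $u=x_0,\dots,x_d=v$ and edges $e_j=(x_j,x_{j+1})$. Let $a_j$ be the first moment at which $x_j$ is active in the simulation, or $\infty$ if there is none. These are stopping times. Their finite values are strictly increasing and less than $H$.

When $a_j<\infty$, classify $e_j$ using $\mathcal F_{a_j}$.

- The edge is *ordinary* if $\Pr[a_{j+1}\le a_j+B^i\mid\mathcal F_{a_j}]\ge\varepsilon$ for some $i\in\{0,\dots,h\}$. Its *level* is the least such $i$, and we set $\delta_j=1$.
- Otherwise it is a *long shot*. Its level is $h$, and we set $\delta_j=\Pr[a_{j+1}<\infty\mid\mathcal F_{a_j}]$. Since $a_{j+1}<\infty$ implies $a_{j+1}\le a_j+B^h$, we have $\delta_j<\varepsilon$.

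Let $I_j$ be the window of that level containing $a_j$.

An ordinary edge of level $i\ge1$ is *lucky* if $a_{j+1}\le a_j+B^{i-1}$. A long shot is lucky if $a_{j+1}<\infty$. Edges of level $0$ are never lucky. In all cases, $e_j$ is lucky with conditional probability less than $\varepsilon$ given $\mathcal F_{a_j}$, and its luck is known by moment $a_{j+1}$.

The definitions give the following fact.

(∗) *Suppose $a_d<\infty$ and $e_j$ has level $i\ge1$ and is not lucky. Then $a_{j+1}>a_j+B^{i-1}$, so $a_{j+1}$ lies beyond the child of $I_j$ containing $a_j$.*

Say that $e_j$ *covers* the moments in $I_j$.

**Lemma B.2.** *The probability that $a_d<\infty$ and some moment is covered by more than $r$ lucky edges is at most $n^{-3}/4$.*

*Proof.* Fix a moment $t$ and list, in path order, the edges covering it. Whether $e_j$ is listed is known at moment $a_j$. By successive conditioning, any $r+1$ specified positions of the list all exist and are lucky with probability at most $\varepsilon^{r+1}$.

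Suppose $a_d<\infty$. The list has at most one edge of level $0$. By (∗), it has at most $B$ non-lucky edges of each other level. So it has at most $N=hB+1$ non-lucky edges in total. If it has more than $r$ lucky edges, then at least $r+1$ of its first $N+r+1$ positions are lucky. This has probability at most
$$\binom{N+r+1}{r+1}\varepsilon^{r+1}\le\big((N+1)\varepsilon\big)^{r+1}=B^{-r-1}.$$
Summing over at most $2nB$ moments gives $2nB^{-r}\le n^{-3}/4$. ∎

**Lemma B.3.** *Suppose $a_d<\infty$. Let $e_j,\dots,e_{j'}$ be consecutive edges whose windows lie inside a window $I$. If each moment is covered by at most $c$ lucky edges among them, then $R_{I_j},\dots,R_{I_{j'}}$ is a subsequence of the blocks of $W(I,c)$.*

*Proof.* We use induction on the level of $I$. At level $0$ there is at most one edge, and the claim holds.

At a higher level, let $b\le c$ be the number of lucky edges whose window is $I$ itself. Cut the sequence after each of them, giving pieces numbered $0,\dots,b$. These $b$ edges cover all of $I$, so the other lucky edges cover each moment at most $c-b$ times. We embed piece number $z$ in $P(I,c-z)$.

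Group the edges $e_l$ of this piece by the child $J$ of $I$ containing $a_l$. The groups are consecutive and follow the order of the children. An edge with window $I$ must be last in its group: if it is lucky it ends the piece, and otherwise (∗) applies. All other edges of the group have windows inside $J$. Since $c-z\ge c-b$, their blocks embed in $W(J,c-z)$ by induction. The edge with window $I$, if there is one, uses the copy of $R_I$ that follows. ∎

**Step 5: the square.** Let $\mathcal E$ be the event that $a_d<\infty$, that (1) holds, and that no moment is covered by more than $r$ lucky edges. Then
$$\Pr[\mathcal E]\ge\theta_v-n^{-3}/2\ge\theta_v/2.$$

Condition on a simulation in $\mathcal E$, and put $Z=\prod_{j<d}\delta_j$. Lemma B.3 assigns disjoint occurrences of the blocks $R_{I_j}$ to the edges $e_j$, in path order. By (2), $\langle f_{I_j},p_{e_j}\rangle$ is at least $\varepsilon$ for an ordinary edge and at least $\delta_j$ for a long shot. By (3), each $e_j$ is open during its assigned block with probability at least $(1-\frac1{2n})\delta_j$. These events are independent and $d\le n$. Hence
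$$\Pr[\text{the calendar carries }u\text{ to }v]\ \ge\ \tfrac12\,\mathbb E[\mathbb 1_{\mathcal E}Z].\tag{4}$$

Let $X_j=\prod_{l<j}\delta_l^{-1}$ if $a_j<\infty$, and $X_j=0$ otherwise. In both cases of the classification, $\Pr[a_{j+1}<\infty\mid\mathcal F_{a_j}]\le\delta_j$. So $X_j$ is almost surely well defined, and $\mathbb E X_{j+1}\le\mathbb EX_j$. It follows that
$$\mathbb E[\mathbb 1_{\mathcal E}/Z]\le\mathbb EX_d\le\mathbb EX_0=\theta_u.$$
By Cauchy–Schwarz,
$$\mathbb E[\mathbb 1_{\mathcal E}Z]\ \ge\ \frac{\Pr[\mathcal E]^2}{\mathbb E[\mathbb 1_{\mathcal E}/Z]}\ \ge\ \frac{\theta_v^2}{4\theta_u}.$$
Together with (4), this proves Theorem 5.3. ∎

### B.2. Proof of Theorem 5.4

Fix an integer $C\ge6$ and let $\mathbf U=\{v:\theta_v\ge1/C\}$. This set contains the seeds and is closed under taking ancestors. A *gate* is a node $u\notin\mathbf U$ with $\theta_u>0$ whose parent lies in $\mathbf U$. Every $v\notin\mathbf U$ with $\theta_v>0$ descends from exactly one gate.

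Our calendar has three independent phases, of total length at most $\Lambda CT$.

**Phase 1: recruit $\mathbf U$.** Consider the policy that runs $\pi$ afresh $C$ times. Each run pretends that only the seeds are active at its start, and privately simulates attempts on nodes that are already truly active. This policy activates each node of $\mathbf U$ with probability at least $1-(1-1/C)^C\ge1/2$.

Theorem 5.3 turns it into a random calendar that activates each node of $\mathbf U$ with probability at least $1/32$. Play $\lceil128\ln n\rceil$ independent copies. All of $\mathbf U$ is then active with probability at least $1-n^{-3}$.

**Phase 2: try the gates.** Let $\nu$ be the distribution of the action of $\pi$ in a uniformly random round. Play $CT$ independent draws from $\nu$. If $e$ is the edge into a gate $u$, then $\theta_u\le T\langle\nu,p_e\rangle$. Since $C\theta_u<1$, this edge opens during the phase with probability at least
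$$1-\exp(-C\theta_u)\ge C\theta_u/2.$$

**Phase 3: continue from the gates.** Play $C$ independent copies of a random calendar $\sigma$ of length at most $\Lambda T$, specified below. Suppose $\sigma$ carries the gate $u$ to its descendant $v$ with probability $c_v$. Some copy does so with probability at least $\frac12\min\{1,Cc_v\}$.

Combining the phases, and using $C\theta_u/4\ge\theta_v$, we obtain
$$\Pr[v\text{ is recruited}]\ \ge\ (1-n^{-3})\min\Big\{\theta_v,\ \frac{C^2\theta_uc_v}4\Big\}.\tag{5}$$

**Part (a).** Take $C=\lceil6/\sqrt\theta\rceil$, and let $\sigma$ be the calendar of Theorem 5.3 for $\pi$. If $v\notin\mathbf U$ and $\theta_v\ge\theta$, then
$$\frac{C^2\theta_uc_v}4\ge \frac{C^2\theta_v^2}{32}\ge\theta_v.$$
So (5) gives the claim for $v$. Phase 1 gives it for the nodes of $\mathbf U$.

**Part (b).** Take $C=\lceil6n^{1/3}\rceil$. For a gate $u$, let $n_u$ be the size of its subtree, and put $\psi_v=\theta_v/\theta_u$ for $v$ in that subtree. These subtrees are disjoint, so $\sum_un_u\le n$.

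Define a policy $\pi_u$ on this subtree, with $u$ as its seed. It privately samples a run of $\pi$ up to the recruitment of $u$, conditioned on that recruitment occurring. It then continues $\pi$, using real outcomes inside the subtree and simulated outcomes outside. Within $T$ rounds it recruits each $v$ with probability at least $\psi_v$.

Let $\sigma_u$ be the calendar that Theorem 5.3 gives for $\pi_u$. Let $\sigma$ play $\sigma_u$ with probability $n_u/n$, and nothing with the remaining probability.

If $\psi_v\ge n^{1/3}/n_u$, then $\psi_v\ge n^{-3}$, and so $c_v\ge n_u\psi_v^2/(8n)$. Hence
$$\frac{C^2\theta_uc_v}4\ \ge\ \theta_v\cdot\frac{C^2n_u\psi_v}{32n}\ \ge\ \theta_v.$$
By (5), each such $v$ is recruited with probability at least $(1-n^{-3})\theta_v$.

The remaining proper descendants of $u$ satisfy $\sum_v\theta_v\le n^{1/3}\theta_u$. The gate itself makes up for them, because Phases 1 and 2 recruit it with probability at least
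$$(1-n^{-3})\,\frac{C\theta_u}2\ \ge\ (1-n^{-3})\big(\theta_u+n^{1/3}\theta_u\big).$$

Summing over the gate subtrees and the non-seed nodes of $\mathbf U$ gives at least $(1-n^{-3})O_T(\pi)$ expected recruits. Some fixed calendar does at least as well. ∎

### B.3. Proof of Theorem 5.1

Assume $T=T^\star(k)$ is finite, and let $\pi$ satisfy $O_T(\pi)\ge k$. Since $\eta\ge n^{-3}$, Theorem 5.4(b) gives the bound $\Lambda n^{1/3}T$.

For the other bound, apply Theorem 5.4(a) with $\theta=\eta k/(2n)\in[n^{-3},1]$. Nodes with $\theta_v<\theta$ contribute at most $\eta k/2$ to $O_T(\pi)$. The calendar has length at most $\Lambda\sqrt{n/(\eta k)}\,T$, and its expected number of recruits is at least
$$(1-n^{-3})(1-\eta/2)k\ge(1-\eta)k.\qquad∎$$

### B.4. Proof of Theorem 5.2

Again let $T=T^\star(k)$ and $O_T(\pi)\ge k$. Let $\nu_t$ be the distribution of the action of $\pi$ in round $t$. Put $\alpha=\eta/(2n)$ and $C=\lceil4\ln n/\alpha\rceil$. The calendar has $T$ groups of rounds, and group $t$ consists of $C$ independent draws from $\nu_t$. Its length is $O(\eta^{-1}n\log n)\,T$.

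We compare the policy and the calendar with deterministic sets $\mathbf U_0\subseteq\dots\subseteq\mathbf U_T$, where $\mathbf U_0$ is the seed set. For $v\notin\mathbf U_{t-1}$, let $b_t(v)$ be the probability that some edge from $\mathbf U_{t-1}$ to $v$ is open under an action drawn from $\nu_t$. For $v\in\mathbf U_{t-1}$, let $b_t(v)=0$. Form $\mathbf U_t$ by adding to $\mathbf U_{t-1}$ every $v$ with $b_1(v)+\dots+b_t(v)\ge\alpha$. Write
$$b(v)=\sum_tb_t(v),\qquad N=|\mathbf U_T\setminus\mathbf U_0|,\qquad S=\sum_{v\notin\mathbf U_T}b(v).$$

**The policy.** Suppose its active set is first outside $\mathbf U_t$ after round $t$. Then some $v\notin\mathbf U_t$ had an open edge from $\mathbf U_{t-1}$ in that round. A union bound over such pairs $(v,t)$ shows that this happens with probability at most $\alpha N+S$. Therefore
$$k\le N+n(\alpha N+S)\le(1+\eta/2)(N+nS).$$

**The calendar.** Let $E_v$ be the event that, during some group $t$ with $v\notin\mathbf U_{t-1}$, an edge from $\mathbf U_{t-1}$ to $v$ is open. Then
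$$\Pr[E_v]\ge1-\exp(-Cb(v))\ge1-n^{-4b(v)/\alpha}.$$
For $v\in\mathbf U_T\setminus\mathbf U_0$ this is at least $1-n^{-4}$. For $v\notin\mathbf U_T$, concavity shows that it is at least $(1-n^{-4})b(v)/\alpha\ge nb(v)$.

With probability at least $1-n^{-3}$, the events $E_v$ hold for all $v\in\mathbf U_T\setminus\mathbf U_0$. In that case, induction shows that $\mathbf U_t$ is active after group $t$, and so every $v$ for which $E_v$ holds is recruited. The expected number of recruits is thus at least
$$N+nS-n^{-2}\ \ge\ (1-\eta/2)k-n^{-2}\ \ge\ (1-\eta)k.$$
Some fixed calendar does at least as well. ∎
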